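\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\title{Covariate misspecification and negative binomial estimation of event rates in randomised trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\etal}{\textit{et al }}
\newcommand{\Var}{\mbox{Var}}
\newcommand{\Cov}{\mbox{Cov}}
\newcommand{\NB}{\mbox{NB}}
\newcommand{\KL}{\mbox{KL}}
\newcommand{\expit}{\mbox{expit}}
\newcommand\ci{\perp\!\!\!\perp}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
Event counts in randomised trials are commonly analysed by negative binomial regression, and the fitted model is averaged over the baseline covariates to give an event rate for each treatment. We determine what these rates can converge to when the model is right about treatment, which multiplies the rate by a constant, but wrong about the covariates. For two groups with the same distribution of follow-up, the limiting log rate ratio can be any multiple of the true one that exceeds one half, and nothing else. For any number of groups, the square roots of the true rates are an operator monotone function of the limiting rates, and with complete follow-up this leads to an explicit necessary and sufficient condition. If mean follow-up is shorter under treatment, by however little, an ineffective treatment can appear to reduce the rate by any factor, even when dropout is completely at random within groups. These characterisations allow for maximum likelihood estimation of the dispersion. We also bound the bias in terms of the range of the fitted rates, and bound the precision lost by estimating the rate ratio robustly.
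\end{abstract}

\section{Introduction}
Trials whose outcome is a count of recurrent events, such as asthma exacerbations, often use negative binomial regression for their primary analysis. The predictors are randomised group and some baseline covariates, and log follow-up time is an offset. The model supplies a rate ratio, and averaging its predictions over all patients supplies a marginal rate for each treatment \cite{Qu2015}.

Bartlett \cite{Bartlett2018} showed that these standardised rates are consistent when the conditional mean is correctly specified. He also showed that if Poisson regression is used instead, this requirement can be dropped, provided follow-up is independent of the covariates within groups (see also \cite{Rosenblum2010}). In his simulations the negative binomial rates were biased when a treatment by covariate interaction was omitted. Bannick \etal \cite{Bannick2023} give another simulated example of bias, and White \etal \cite{White2021} show that non-canonical links can turn an omitted interaction into a spurious overall effect.

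This leaves the case where there is no interaction to omit, and only the effect of the covariates is modelled wrongly. It could not arise in Bartlett's simulations, which had a single binary covariate. One might expect it to be harmless for the rate ratio. Omitting covariates from a log-linear model causes no bias in a trial \cite{Gail1984}, many misspecified regression models give valid tests \cite{Rosenblum2009}, and White \etal regard misspecified covariate effects as unlikely to cause bias. To our knowledge, the limits that are possible in this case have not previously been determined.

In Section \ref{setup} we define the problem. In Section \ref{equal} we find the possible limits when follow-up has the same distribution in each group, and bound the bias. Section \ref{unequal} treats unequal follow-up, and Section \ref{robust} a robust estimator. We apply the results to published estimates from an asthma trial in Section \ref{illustrative}, and discuss them in Section \ref{discussion}. Proofs are in the appendices.

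\section{Negative binomial estimation of marginal rates}
\label{setup}
\subsection{Assumptions}
We observe $n$ independent copies of $(Y,T,X,Z)$. The randomised group $Z$ equals $z$ with probability $\pi_z>0$, for $z=0,\dots,k-1$. The covariate vector $X$ is bounded and independent of $Z$. The follow-up time $T$ takes finitely many positive values, as when it is recorded in days, and satisfies Bartlett's condition $T\ci X|Z$. The event count $Y$ satisfies
\begin{equation}
E(Y|X,Z,T)=T\mu(Z)q(X), \label{truth}
\end{equation}
where $q\ge0$ is an unknown function with $E\{q(X)\}=1$. Thus $\mu(z)>0$ is the marginal rate under treatment $z$, and the marginal and conditional rate ratios coincide.

\subsection{Outcome model specification and estimation}
The outcome model is negative binomial with mean $Th$ and variance $Th+\kappa(Th)^2$, where $\kappa\ge0$ and $h=h(X,Z,\beta)=\exp(\beta_Z+\beta_X^\top X)$. Here $\beta_0,\dots,\beta_{k-1}$ are group specific intercepts. Let $W$ consist of the $k$ group indicators and $X$. Then $\hat\beta$ solves
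\begin{equation}
\sum_{i=1}^n \frac{Y_i-T_ih(X_i,Z_i,\hat\beta)}{1+\hat\kappa T_ih(X_i,Z_i,\hat\beta)}\,W_i=0. \label{score}
\end{equation}
In the notation of \cite{Bartlett2018}, the standardised rate is $\hat\mu_2(z)=n^{-1}\sum_i h(X_i,z,\hat\beta)$.

\subsection{Large sample limit}
Suppose $(\hat\beta,\hat\kappa)$ converges in probability to a finite limit $(\tilde\beta,\tilde\kappa)$. Write $h(X,z,\tilde\beta)=\nu(z)b(X)$ with $E\{b(X)\}=1$, and let
\[
w_z(s)=E\left(\left.\frac{T}{1+sT}\right|Z=z\right).
\]
By the uniform law of large numbers, $\hat\mu_2(z)$ converges to $\nu(z)$ and the population version of \eqref{score} holds. Its first $k$ components are
\begin{equation}
\mu(z)\,E\left[q(X)\,w_z\{\tilde\kappa\nu(z)b(X)\}\right]
=\nu(z)\,E\left[b(X)\,w_z\{\tilde\kappa\nu(z)b(X)\}\right]. \label{limit}
\end{equation}
Hence $\nu=\mu$ if $b=q$, if $\tilde\kappa=0$, or if no covariates are used. Otherwise each group weights the discrepancy between $q$ and $b$ in its own way.

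Fix the $\pi_z$ and the follow-up distributions. We call a pair of positive vectors $(\mu,\nu)$ \emph{attainable} if it arises in this way from some population satisfying our assumptions, with $\beta$ and $\kappa$ estimated jointly by maximum likelihood. Our necessary conditions use only \eqref{score}, so they also hold if $\kappa$ is fixed or estimated by another method. Our sufficient conditions are proved using populations in which $X$ is a scalar with finitely many values and $Y|X,Z,T$ is exactly negative binomial with constant dispersion. In these populations the functional form of one covariate is the model's only error.

\section{Limits under equal follow-up}
\label{equal}
In this section $T$ has the same distribution in every group.

\subsection{Two treatment groups}
Let $\rho=\mu(1)/\mu(0)$ be the true rate ratio, and let $\tilde\rho=\nu(1)/\nu(0)$. The latter is the limit both of $\hat\mu_2(1)/\hat\mu_2(0)$ and of the usual estimate $\exp(\hat\beta_1-\hat\beta_0)$. In Appendix \ref{apptwo} we prove the following.

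\begin{result}
\label{restwo}
Let $k=2$. If $\rho=1$ then $\tilde\rho=1$. If $\rho\neq1$, then $(\mu,\nu)$ is attainable if and only if
\begin{equation}
\frac{\log\tilde\rho}{\log\rho}>\frac12. \label{half}
\end{equation}
\end{result}

Randomisation therefore protects the direction of the effect and half of its size on the log scale. It gives no protection against exaggeration, and none for the overall level of the rates. For example, if $\rho=0.64$ the possible limits of the estimated rate ratio are exactly the numbers in $(0,0.8)$. The necessity of \eqref{half} holds equally for any two groups of a larger trial.

Equation \eqref{score} has the form of a logistic regression score in which each patient contributes $Y_i$ cases and $1/\hat\kappa$ controls. Treatment then acts as a change in the ratio of cases to controls. It is known that the limit of a misspecified logistic regression depends on that ratio \cite{Xie1989,Fithian2013}, and this is the source of the bias here.

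\subsection{More than two treatment groups}
With more groups, the pairwise conditions are no longer sufficient. A function on $(0,\infty)$ is called a \emph{complete Bernstein function} if
\begin{equation}
f(x)=a+a'x+\int_{(0,\infty)}\frac{x}{x+s}\,\sigma(ds), \label{cbf}
\end{equation}
where $a,a'\ge0$ and $\sigma$ is a measure for which the integral is finite. By Loewner's theorem these are the non-negative operator monotone functions \cite[Chapter 12]{Schilling2012}. When the $\nu(z)$ are distinct, define
\begin{equation}
c_j=\sum_{z=0}^{k-1}\frac{\{-\nu(z)\}^j\sqrt{\mu(z)}}{\nu(z)\prod_{l\ne z}\{\nu(l)-\nu(z)\}},\qquad j=0,\dots,k-1. \label{moments}
\end{equation}

\begin{result}
\label{resmany}
If $(\mu,\nu)$ is attainable, there is a complete Bernstein function $f$ such that
\[
\sqrt{\mu(z)}=f\{\nu(z)\}\quad\mbox{for every }z.
\]
If $T=1$ and the $\nu(z)$ are distinct, then $(\mu,\nu)$ is attainable if and only if both of the matrices
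\begin{equation}
(c_{i+j})_{0\le i,j\le\lfloor(k-1)/2\rfloor}\quad\mbox{and}\quad
(c_{i+j+1})_{0\le i,j\le\lfloor(k-2)/2\rfloor} \label{hankel}
\end{equation}
are positive definite.
\end{result}

The proof is in Appendix \ref{appmany}. For $k=2$ the condition is $c_0,c_1>0$, which is \eqref{half}. For $k=3$ it is $c_0,c_1>0$ and $c_1^2<c_0c_2$. Here $-c_1$ is the second divided difference of $\sqrt\mu$ with respect to $\nu$, and $c_1^2-c_0c_2$ is $\prod_z\{\sqrt{\mu(z)}/\nu(z)\}$ times that of $\nu/\sqrt\mu$. Thus $\sqrt\mu$ and $\nu/\sqrt\mu$ must both be strictly concave in $\nu$, which bounds the middle group on both sides once the outer two are given.

\subsection{Size of the bias}
Large distortions require the fitted rates to vary widely between patients. Let $L$ be the length of the range of $\tilde\beta_X^\top X$, and let $R=\max_z\log\nu(z)-\min_z\log\nu(z)$. Both can be estimated from the fitted model. In Appendix \ref{appbound} we prove the following bounds, which hold for every $q$ and $\tilde\kappa$.

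\begin{result}
\label{resbound}
Suppose $T=1$. For any groups $z$ and $l$, with $\Delta=|\log\{\nu(z)/\nu(l)\}|$,
\begin{align}
\left|\log\frac{\nu(z)}{\nu(l)}-\log\frac{\mu(z)}{\mu(l)}\right|
&\le L^2\Delta\left(\frac1{48\sqrt3}+\frac{2R-\Delta}{128}\right), \label{ratiobound}\\
\left|\log\frac{\nu(z)}{\mu(z)}\right|
&\le L^2\left(\frac18+\frac{R}{48\sqrt3}+\frac{R^2}{128}\right). \label{levelbound}
\end{align}
\end{result}

For example, suppose $k=2$, $\tilde\rho=0.5$, and fitted rates vary fourfold within a group. Then $\rho$ lies between 0.488 and 0.512, however wrong the covariate model is. The bound for the rates themselves is a factor of about 1.3.

\section{Limits under unequal follow-up}
\label{unequal}
We now allow the two groups to have different follow-up distributions, still assuming $T\ci X|Z$. Define
\[
g(s)=\frac{w_1(\tilde\rho s)}{w_0(s)},\qquad
\omega(\tilde\rho)=\log\frac{\sup_{s>0}g(s)}{\inf_{s>0}g(s)}.
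\]

\begin{result}
\label{resunequal}
Let $k=2$. If $\omega(\tilde\rho)=0$, attainability requires $\tilde\rho=\rho$. If $\omega(\tilde\rho)>0$, then $(\mu,\nu)$ is attainable if and only if
\begin{equation}
|\log\tilde\rho-\log\rho|<\omega(\tilde\rho). \label{omega}
\end{equation}
In particular, $\rho=1$ forces $\tilde\rho=1$ if and only if the two follow-up distributions are identical. If $\rho=1$ and mean follow-up is shorter in group 1, every $\tilde\rho\in(0,1)$ is attainable.
\end{result}

The proof is in Appendix \ref{apptwo}. When $\rho=1\ne\tilde\rho$, a two-sided Wald test whose standard error tends to zero rejects with probability tending to one, so a sandwich variance is no remedy. In the same populations the crude rates, the unadjusted negative binomial model and the adjusted Poisson model are all consistent. There is also a contrast with the Cox model, whose score for treatment remains centred under the null when censoring is independent of the covariates within groups \cite{DiRienzo2001}.

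\section{Robust estimation of the rate ratio}
\label{robust}
Return to two groups with equal follow-up distributions, and write $\pi=\pi_1$. The bias in the rate ratio can be removed by G-estimation \cite{Robins1992,Dukes2018}. With $\hat H_i=T_ih(X_i,0,\hat\beta)$, let $\hat\rho_G$ be the value of $\rho$ solving
\begin{equation}
\sum_{i=1}^n\frac{(Z_i-\pi)(Y_i\rho^{-Z_i}-\hat H_i)}{\pi+(1-\pi)\exp(\hat\beta_0-\hat\beta_1)+\hat\kappa\hat H_i}=0. \label{gest}
\end{equation}
This equation is linear in $1/\rho$. Since $(X,T)\ci Z$, its summand has mean zero at the true $\rho$ for any fixed $(\beta,\kappa)$, so $\hat\rho_G$ is consistent for every $q$. Vansteelandt and Joffe \cite{Vansteelandt2014} note for linear models that G-estimation usually loses little precision. In Appendix \ref{appeff} we bound the loss here, uniformly over the covariate distribution and the dispersion.

\begin{result}
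\label{reseff}
If the negative binomial model is correct, with $\kappa>0$ and $\Var(X)$ non-singular, the asymptotic variance of $\log\hat\rho_G$ is at most
\[
\frac{1-\pi+\pi\rho}{(1-\pi+\pi\sqrt\rho)^2}
\]
times that of the maximum likelihood estimator.
\end{result}

With equal allocation and $0.5\le\rho\le2$, the variance increases by less than 3\%.

\section{Illustrative analysis}
\label{illustrative}
For the Sirocco asthma trial, Bartlett \cite{Bartlett2018} reported standardised negative binomial rates of 1.464 under placebo, 0.819 under benralizumab every 4 weeks, and 0.710 under benralizumab every 8 weeks. The rate ratios are 0.559 and 0.485. For illustration we treat these figures as large sample limits, take follow-up as complete, and assume \eqref{truth}. The intervals below therefore describe misspecification alone, and are not confidence intervals.

With no knowledge of the covariates, \eqref{half} places the true ratios in $(0.313,1)$ and $(0.235,1)$. Result \ref{resmany} ties the two together. If, for instance, the 8 week ratio were correct, the 4 week ratio would have to lie in $(0.548,0.571)$. The value of $L$ was not reported, but if fitted rates vary at most fivefold within a group, \eqref{ratiobound} narrows the first two intervals to $(0.54,0.58)$ and $(0.46,0.51)$.

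\section{Discussion}
\label{discussion}
Modelling the treatment effect correctly is not enough to make negative binomial regression consistent in a randomised trial. The protection that remains is one-sided in the size of the effect, and even the protection under the null is lost when follow-up differs between groups.

The populations we construct have very large dispersion and very widely spread fitted rates. They show that no stronger guarantee follows from randomisation, and are not meant to resemble typical trials. We have not determined the attainable set when $\tilde\kappa$ is prescribed. Result \ref{resbound} shows that with complete follow-up and moderate covariate effects, the rate ratio is nearly unbiased. More care is needed when the fitted rates span a wide range, as can happen when a skewed covariate is entered linearly.

For the marginal rates, Poisson standardisation and the augmented estimator described in \cite{Bartlett2018} remain consistent under all the conditions considered here. For a constant rate ratio under equal follow-up, \eqref{gest} is consistent and keeps almost all the precision of the negative binomial fit unless the effect is very large.

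\appendix

\section{Populations with prescribed limits}
\label{appconstruct}
In the appendices we write $\mu_z$ and $\nu_z$ for $\mu(z)$ and $\nu(z)$. For real $x$, let $a(x)\in\mathbb R^k$ have components $a_z(x)=w_z(\nu_ze^x)$. Let $\mathcal K$ be the cone of finite non-negative combinations of these vectors.

\begin{lemma}
\label{lem}
If $\mathcal K$ has interior points $v$ and $v'$ with $\nu_zv_z=\mu_zv'_z$ for every $z$, then $(\mu,\nu)$ is attainable.
\end{lemma}

We first choose $X$ and $q$ so that the equations for $\beta$ hold. We then choose the true dispersion so that this solution is the unique maximiser of the expected log likelihood, and finally show that the estimator converges to it. Two very large values of $X$ serve to fix the slope and the dispersion.

\subsection{Covariate distribution and conditional mean}
We seek positive weights $B_x$ and $C_x$ on a finite set of real numbers such that
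\begin{align}
\sum_x a_z(x)(\nu_zB_x-\mu_zC_x)&=0\qquad(z=0,\dots,k-1), \label{lin1}\\
\sum_z\pi_z\sum_x x\,a_z(x)(\nu_zB_x-\mu_zC_x)&=0, \label{lin2}\\
\sum_x(B_x-C_x)&=0. \label{lin3}
\end{align}
Let $\gamma=\sum_z\pi_z\mu_z/\nu_z$ and fix $D>|\log\gamma|$. The set will be a fixed finite set $\mathcal X_0$ together with two `high' values $M$ and $M+D$, where $M$ is large. For $d\in\{0,D\}$ write $B_{M+d}=e^{M+d}\epsilon_d$ and $C_{M+d}=e^{M+d}\epsilon'_d$, and put $\epsilon=\epsilon_0+\epsilon_D$ and $\epsilon'=\epsilon'_0+\epsilon'_D$.

Divide \eqref{lin2} by $M$ and \eqref{lin3} by $e^M$. Since $e^xa_z(x)\to1/\nu_z$ as $x\to\infty$, the coefficients of this linear system converge as $M\to\infty$ to those of
\begin{gather}
\nu_z\Big\{\sum_{x\in\mathcal X_0}B_xa_z(x)+\frac{\epsilon}{\nu_z}\Big\}
=\mu_z\Big\{\sum_{x\in\mathcal X_0}C_xa_z(x)+\frac{\epsilon'}{\nu_z}\Big\}, \label{inf1}\\
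\epsilon=\gamma\epsilon',\qquad \epsilon_0+e^D\epsilon_D=\epsilon'_0+e^D\epsilon'_D. \label{inf2}
\end{gather}
Equations \eqref{inf2} ask for two weighted averages of $1$ and $e^D$ whose ratio is $\gamma$, so they have a positive solution. Scale it down until $v-(\epsilon/\nu_z)_z$ and $v'-(\epsilon'/\nu_z)_z$ are interior to $\mathcal K$. By enclosing each of these points in a simplex inside $\mathcal K$, choose a finite $\mathcal X_0$ such that both are interior to the cone generated by $\{a(x):x\in\mathcal X_0\}$. An interior point of such a cone is a combination of all the generators with positive coefficients, since a small multiple of their sum can be subtracted from it. Taking these coefficients as $B_x$ and $C_x$ solves \eqref{inf1}.

The limiting system has full row rank. Indeed, the columns for $B_x$, $x\in\mathcal X_0$, span the first $k$ coordinates and vanish in the last two, where the columns for $\epsilon_0$ and $\epsilon_D$ are independent. The orthogonal projection onto the solution space is therefore continuous at the limit. So for large $M$, \eqref{lin1}--\eqref{lin3} have a positive solution which converges to the one just found.

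Now define
\[
P(X=x)\propto B_xe^{-x},\qquad \bar\kappa=E(e^X),\qquad b(x)=e^x/\bar\kappa,\qquad q(x)=b(x)C_x/B_x.
\]
Then $P(X=x)b(x)=B_x/S$ and $P(X=x)q(x)=C_x/S$, where $S=\sum_xB_x$. By \eqref{lin3}, $E\{q(X)\}=E\{b(X)\}=1$. Equations \eqref{lin1} and \eqref{lin2} are exactly the population version of \eqref{score} at $\kappa=\bar\kappa$ and $h(x,z,\bar\beta)=\nu_zb(x)$.

\subsection{Dispersion}
Write $\NB(r,m)$ for the negative binomial distribution with mean $m$ and shape $r=1/\kappa$, with $r=\infty$ for the Poisson. Let
\[
m=T\mu_Zq(X),\qquad \bar H=T\nu_Zb(X),\qquad \bar r=1/\bar\kappa,\qquad J=[\bar r/2,2\bar r].
\]
We take $Y|X,Z,T\sim\NB(r^*,m)$, with $r^*\in J$ to be chosen. Call a possible value of $(X,Z,T)$ a cell. Below, $O(\cdot)$ and $\asymp$ refer to $M\to\infty$, uniformly over cells and over $r,r^*\in J$, and $c$ denotes positive constants free of $M$.

By construction, every cell has probability at least $c$, $\bar r\asymp e^{-M}$ and $\bar H\asymp m$. Also $m\asymp\bar r$ when $X\in\mathcal X_0$, and $m\asymp1$ when $X$ is high. Let $\phi\ge c$ be the probability that $X$ is high.

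\paragraph{Fitting the mean.}
The log likelihood ratio of two negative binomial distributions with the same shape is affine in $Y$. For any fitted mean count $H$, the Kullback--Leibler divergence therefore splits as
\begin{equation}
\KL\{\NB(r^*,m),\NB(r,H)\}=\KL\{\NB(r^*,m),\NB(r,m)\}+d_r(m,H), \label{split}
\end{equation}
where
\[
d_r(m,H)=\int_m^H\frac{t-m}{t(1+t/r)}\,dt\ \ge0.
\]
For $r\in J$ we have $m\ge cr$, so $|t-m|/(r+t)\ge c$ for $t$ outside $[m/2,2m]$. This and $r+t\ge t$ give
\begin{equation}
cr\{|\log(H/m)|-\log2\}\le d_r(m,H)\le r\{\log(H/m)+m/H-1\}. \label{dev}
\end{equation}

Write $H=re^\eta$, where $\eta-\log T$ ranges over the linear span of $W$. Up to a constant, the expected log likelihood is
\[
A(r)-E\{r\log(1+e^\eta)+m\log(1+e^{-\eta})\},\qquad
A(r)=E\sum_{i=0}^{Y-1}\log(r+i).
\]
This is strictly concave in $\eta$ and tends to $-\infty$ as $\eta$ diverges. It thus has a unique maximiser $\eta_r$, which is smooth in $r$ and does not depend on $r^*$. Let $H_r=re^{\eta_r}$, so that $H_{\bar r}=\bar H$. By \eqref{split} and \eqref{dev},
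\[
E\{d_r(m,H_r)\}\le E\{d_r(m,\bar H)\}=O(r).
\]
The lower bound in \eqref{dev} then gives $H_r\asymp m$ in every cell. Hence, on $J$,
\[
U(r):=E\log(1+H_r/r)=\phi M+O(1).
\]

\paragraph{Choosing $r^*$.}
The profile expected log likelihood $\ell(r)$ satisfies
\begin{equation}
r\ell'(r)=P(Y>0)+\sum_{i\ge1}P(Y>i)\frac r{r+i}-rU(r). \label{profile}
\end{equation}
The sum is at most $rE(Y)=O(r)$. In a given cell, the probability of an event is $p(r^*)$, where $p(r)=1-(1+m/r)^{-r}$. On $J$, $p(r)=r\{M+O(1)\}$ in high cells and $p(r)=O(r)$ in the others. Thus
\[
\ell'(\bar r)=(r^*/\bar r-1)\phi M+O(1).
\]
The left side is continuous in $r^*$. For large $M$ we can therefore choose $r^*=\bar r\{1+O(1/M)\}$ such that $\ell'(\bar r)=0$.

\paragraph{Uniqueness within $J$.}
Let $u=\expit(\eta_r)$ and $\dot\eta=d\eta_r/dr$. Differentiating $E[\{(r+m)u-m\}W]=0$, and using the fact that $\dot\eta$ lies in the span of $W$, gives
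\[
U'(r)=E(u\dot\eta)=-E\{(r+m)u(1-u)\dot\eta^2\}.
\]
By the Cauchy--Schwarz inequality, $(U')^2\le|U'|\,E[u/\{(r+m)(1-u)\}]$. Hence $r|U'(r)|\le E\{H_r/(r+m)\}=O(1)$. The derivative of the sum in \eqref{profile} lies between $0$ and $E(Y)$. Consequently
\[
\{r\ell'(r)\}'=-\phi M+O(1)<0
\]
on $J$ for large $M$, and $\bar r$ is the unique maximiser of $\ell$ there.

\paragraph{Values outside $J$.}
Let $r\in(0,\infty]\setminus J$ and let $H$ be arbitrary. Kullback--Leibler divergence is not increased by reducing $Y$ to $1(Y>0)$, and is at least the sum of squared differences between the square roots of the probabilities. So in a high cell, \eqref{split} is at least $\{\sqrt{p(r^*)}-\sqrt{p(r)}\}^2$. Since $p$ is increasing and $r^*/\bar r\to1$, evaluation at the ends of $J$ shows that this is at least $c\bar rM$. In comparison, the expected divergence at $(r^*,\bar H)$ is $O(\bar r)$ by \eqref{dev}.

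We now fix $M$ large enough that $(r^*,\bar H)$ is better than every such $(r,H)$. Then $(\bar\beta,\bar\kappa)$ is the unique global maximiser of the expected log likelihood.

\subsection{Convergence of the maximum likelihood estimator}
Identify $(\beta,\kappa)$ with the array of model probabilities $f_j(y)$, indexed by cells $j$ and counts $y$. The closure $\Theta$ of these arrays under pointwise convergence is a compact metrisable space, on which each $\log f_j(y)$ is upper semicontinuous and non-positive.

Consider a sequence of model arrays whose limit has $f_j(0),f_j(1)>0$ in every cell. Since $f_j(1)\le\min(r,H_j)$, the shape and fitted means stay away from zero. Since $f_j(0)=(1+H_j/r)^{-r}$ decreases in $r$, the fitted means also stay bounded. Thus $(\beta,\kappa)$ stays in a compact set, and the limit belongs to the model. As the model is identified, the parameters converge.

Every other point of $\Theta$ has expected log likelihood $-\infty$, and has sample log likelihood $-\infty$ once a 0 and a 1 have been observed in each cell. Wald's theorem \cite[Theorem 5.14]{Vaart1998} says that for an upper semicontinuous criterion, bounded above, on a compact space, sample maximisers converge in probability to the population maximiser when this is unique. Hence $(\hat\beta,\hat\kappa)\to(\bar\beta,\bar\kappa)$ and $\hat\mu_2(z)\to\nu_z$. This proves Lemma \ref{lem}.

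\section{Asymptotic theory for $\hat\mu_2(z)$}
\subsection{Two treatment groups}
\label{apptwo}
We first prove Result \ref{resunequal}. If $\tilde\kappa=0$ then $\tilde\rho=\rho$, and the necessary conditions hold. Otherwise put $s=\tilde\kappa\nu_0b(X)$. Dividing the two equations \eqref{limit} gives
\[
\frac{\rho}{\tilde\rho}=\frac{E\{b\,w_0(s)g(s)\}}{E\{b\,w_0(s)\}}\bigg/\frac{E\{q\,w_0(s)g(s)\}}{E\{q\,w_0(s)\}}.
\]
This is a ratio of two weighted averages of $g$, so $|\log(\rho/\tilde\rho)|\le\omega(\tilde\rho)$. Equality requires the first average to equal $\sup g$ or $\inf g$. As $b>0$, $g(s)$ is then almost surely constant, and so $\rho=\tilde\rho$. The inequality is therefore strict when $\omega(\tilde\rho)>0$. This argument uses only the equations for the two groups concerned.

Conversely, the interior of $\mathcal K$ consists of the positive vectors with $\inf g<v_1/v_0<\sup g$. If $v'_z=\nu_zv_z/\mu_z$, then $v'_1/v'_0=(\tilde\rho/\rho)v_1/v_0$. Under \eqref{omega} both ratios can be placed in this interval, and Lemma \ref{lem} applies.

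Now let $\tau_z=E(T|Z=z)$. Then $g(0+)=\tau_1/\tau_0$ and $g(\infty)=1/\tilde\rho$, so
\begin{equation}
\omega(\tilde\rho)\ge|\log\tilde\rho+\log(\tau_1/\tau_0)|. \label{ends}
\end{equation}
If the follow-up distributions are equal, $w_0=w_1=w$. Since $w(s)$ decreases and $sw(s)$ increases, $g$ lies between $1$ and $1/\tilde\rho$, so $\omega(\tilde\rho)=|\log\tilde\rho|$. Thus $\tilde\rho=1$ requires $\rho=1$, while for $\tilde\rho\ne1$ condition \eqref{omega} reads $0<\log\rho/\log\tilde\rho<2$. This is Result \ref{restwo}.

Finally let $\rho=1$. If $\tau_1<\tau_0$ and $\tilde\rho<1$, then \eqref{ends} implies \eqref{omega}. In general, $w_z$ is a rational function with a pole at $-1/t$ of residue $P(T=t|Z=z)$, so it determines the follow-up distribution. If $\omega(1)=0$ then $g\equiv g(\infty)=1$, and the distributions agree. If they differ, then $\omega(1)>0$. Being a supremum of continuous functions, $\omega$ is lower semicontinuous, so \eqref{omega} holds for all $\tilde\rho$ near 1.

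\subsection{More than two treatment groups}
\label{appmany}
We use two classical facts.
\begin{enumerate}
\item[(a)] If $F$ and $G$ are non-zero complete Bernstein functions, so are $x/F(x)$ and $\sqrt{FG}$ \cite[Chapter 7]{Schilling2012}.
\item[(b)] A vector $(c_0,\dots,c_{k-1})$ is interior to the convex cone generated by $\{(1,s,\dots,s^{k-1}):s>0\}$ if and only if the matrices \eqref{hankel} are positive definite \cite[Chapter V]{Karlin1966}.
\end{enumerate}

For an attainable pair, with $w$ the common function $w_z$, let
\[
F(x)=xE\{b\,w(\tilde\kappa xb)\},\qquad F^*(x)=xE\{q\,w(\tilde\kappa xb)\}.
\]
These are linear if $\tilde\kappa=0$, and otherwise are mixtures of $x/(x+s)$ with $s=1/(\tilde\kappa bT)$. By (a), $f(x)=\{F(x)\,x/F^*(x)\}^{1/2}$ is a complete Bernstein function. Equation \eqref{limit} says that $f(\nu_z)^2=\mu_z$, which proves the first assertion of Result \ref{resmany}. Also, since $E(b)=E(q)=1$,
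\begin{equation}
f(x)/\sqrt x\to1\quad\mbox{as }x\downarrow0. \label{root}
\end{equation}

Now let $T=1$, let the $\nu_z$ be distinct, and put $y_z=\sqrt{\mu_z}$. Let $\mathcal C$ be the convex cone of all vectors $(f(\nu_z))_z$ with $f$ of the form \eqref{cbf}. Let $\mathcal C_0=\{(\nu_zv_z)_z:v\in\mathcal K\}$, which is generated by the vectors $(\nu_z/(\nu_z+s))_z$, $s>0$. By \eqref{cbf}, $\mathcal C$ lies between $\mathcal C_0$ and its closure, so the two cones have the same interior.

By partial fractions, the linear map $y\mapsto(c_j)$ in \eqref{moments} sends the generator indexed by $s$ to
\[
(1,s,\dots,s^{k-1})\Big/\prod_z(s+\nu_z).
\]
These images span $\mathbb R^k$, so the map is invertible. By (b), the matrices \eqref{hankel} are positive definite exactly when $y$ is interior to $\mathcal C$. It remains to show that this is equivalent to attainability.

Suppose the pair is attainable but $y$ is on the boundary of $\mathcal C$. Then some non-zero linear functional $\lambda$ is non-negative on $\mathcal C$ and vanishes at $y$. The rational function $s\mapsto\sum_z\lambda_z\nu_z/(\nu_z+s)$ is non-negative for $s>0$ and not identically zero. The measure $\sigma$ representing $f$ must be supported on its finitely many zeros. Then $f(x)=a+O(x)$ as $x\downarrow0$, contradicting \eqref{root}.

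Conversely, suppose $y$ is interior to $\mathcal C$. The map $(y_z)_z\mapsto(\nu_z/y_z)_z$ is a continuous involution of the positive orthant, and by (a) it preserves $\mathcal C\setminus\{0\}$. It therefore preserves the interior. Hence $v_z=y_z/\nu_z$ and $v'_z=1/y_z$ define interior points of $\mathcal K$. They satisfy $\nu_zv_z=\mu_zv'_z$, and Lemma \ref{lem} completes the proof.

\subsection{Size of the bias}
\label{appbound}
We may assume $\tilde\kappa>0$ and $L>0$, since otherwise $\nu=\mu$. The variable $\xi=\log\{\tilde\kappa b(X)\}$ lies in an interval $I$ of length $L$. For real $\theta$, let $u=\expit(\theta+\xi)$. Let $E_b$ and $E_q$ denote expectation after reweighting the distribution of $X$ in proportion to $b(1-u)$ and $q(1-u)$ respectively. Define
\[
\Lambda(\theta)=\log\frac{E\{b(1-u)\}}{E\{q(1-u)\}},\qquad
\delta(\theta)=E_q(\xi)-E_b(\xi).
\]
With $\theta_z=\log\nu_z$, equation \eqref{limit} says that $\Lambda(\theta_z)=\log(\mu_z/\nu_z)$. Differentiation gives
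\[
\Lambda'(\theta)=E_q(u)-E_b(u),\qquad
\delta'(\theta)=\Cov_b(\xi,u)-\Cov_q(\xi,u).
\]

Since $\xi$ lies in the span of $W$, the population version of \eqref{score}, together with \eqref{limit}, shows that a combination of the $\delta(\theta_z)$ with positive weights is zero. Hence $\delta(\theta^*)=0$ for some $\theta^*$ between $\min_z\theta_z$ and $\max_z\theta_z$. As $0\le\partial u/\partial\xi\le1/4$, and $\xi$ has variance at most $L^2/4$ under either weighting, both covariances lie in $[0,L^2/16]$. Thus
\[
|\delta(\theta)|\le L^2|\theta-\theta^*|/16.
\]

Regard $u$ as a function of $\xi\in I$, and write it as its chord plus a remainder. The remainder vanishes at both ends of $I$, and its second derivative is bounded in absolute value by $K=1/(6\sqrt3)$. Its maximum and minimum differ by at most $KL^2/8$. If it has constant sign, this is the usual interpolation bound. Otherwise its extremes are at stationary points a distance $d$ apart. Taylor expansion between them bounds the difference by $Kd^2/2$, and expansion from each to the adjacent end bounds it by $K(L-d)^2/2$. One of these is at most $KL^2/8$.

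The chord has slope between $0$ and $1/4$, so
\begin{equation}
|\Lambda'(\theta)|\le\frac{L^2}{48\sqrt3}+\frac{L^2|\theta-\theta^*|}{64}. \label{slope}
\end{equation}
The integral of $|\theta-\theta^*|$ between $\theta_l$ and $\theta_z$ is at most $\Delta(R-\Delta/2)$, which gives \eqref{ratiobound}.

Lastly, $E(b)=E(q)=1$ implies that $e^{\Lambda(\theta)}=E_q(1+e^{\theta+\xi})/E_b(1+e^{\theta+\xi})$. At $\theta^*$, $\xi$ has the same mean $\bar\xi$ under both weightings. By Jensen's inequality and Hoeffding's lemma, both means of $e^\xi$ then lie between $e^{\bar\xi}$ and $e^{\bar\xi+L^2/8}$. Hence $|\Lambda(\theta^*)|\le L^2/8$, and integrating \eqref{slope} from $\theta^*$ to $\theta_z$ gives \eqref{levelbound}.

\section{Efficiency of $\hat\rho_G$}
\label{appeff}
Suppose the model is correct, and let
\[
H=Th(X,0,\beta),\qquad I_z=\frac{\pi_z\rho^zH}{1+\kappa\rho^zH}.
\]
At the true $\rho$, the summand in \eqref{gest} has mean zero for every $(\beta,\kappa)$. Estimating these parameters at rate $\sqrt n$ therefore leaves the asymptotic distribution of $\hat\rho_G$ unchanged. At the true values, the variance of the summand and minus its expected derivative in $\log\rho$ both equal
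\[
E\left\{\frac{\pi(1-\pi)H}{\pi+(1-\pi)/\rho+\kappa H}\right\}=E\left(\frac{I_0I_1}{I_0+I_1}\right).
\]
The asymptotic variance of $\sqrt n\log\hat\rho_G$ is the reciprocal of this quantity. That of the maximum likelihood estimator is at least its value when $\beta_X$ and $\kappa$ are known, namely $1/E(I_0)+1/E(I_1)$.

Put $e=I_1/(I_0+I_1)$, and let a bar denote the mean weighted by $I_0+I_1$. The efficiency of $\hat\rho_G$ relative to maximum likelihood is then at least $\overline{e(1-e)}/\{\bar e(1-\bar e)\}$. We bound this as in the proof of the Kantorovich inequality. Since $e$ lies between $e_1=\pi$ and $e_2=\pi\rho/(1-\pi+\pi\rho)$, we have $(e-e_1)(e-e_2)\le0$, that is,
\[
e(1-e)\ge(1-e_1)(1-e_2)e+e_1e_2(1-e).
\]
Averaging and applying the Cauchy--Schwarz inequality,
\begin{align*}
\frac{\overline{e(1-e)}}{\bar e(1-\bar e)}
&\ge\frac{(1-e_1)(1-e_2)}{1-\bar e}+\frac{e_1e_2}{\bar e}\\
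&\ge\left\{\sqrt{(1-e_1)(1-e_2)}+\sqrt{e_1e_2}\right\}^2
=\frac{(1-\pi+\pi\sqrt\rho)^2}{1-\pi+\pi\rho},
\end{align*}
which is Result \ref{reseff}.

\end{document}
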